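\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\E{\mathbb{E}}
\def\I{\mathcal{I}}
\def\F{\mathcal{F}}
\def\B{\mathcal{B}}
\def\C{\mathcal{C}}
\def\T{\mathcal{T}}
\def\V{\mathcal{V}}
\def\W{\mathcal{W}}
\def\M{\mathsf{M}}
\def\R{\mathsf{R}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Exp}{Exp}

\begin{document}

\title{Breaking the $\sqrt d$ Barrier for Inherent Bellman Error\\ in Reinforcement Learning with Few Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
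The features used in reinforcement learning (RL) are almost never exact. With $d$ features, horizon $H$ and inherent Bellman error $\I$, the best known sample-efficient algorithms lose about $H\sqrt d\,\I$ in value, and the factor $\sqrt d$ is necessary when there are exponentially many actions. We show that it can be avoided when there are few. With two actions and no further assumption, for every fixed $\alpha>0$, our algorithm loses only $\widetilde O(d^{\alpha}\,\mathrm{poly}(H))\,\I$. It uses $\mathrm{poly}(d,H,1/\I)$ episodes, collected in $\widetilde O(dH)$ batches. With $A$ actions the same guarantee costs a further factor $A^{\lceil 2/\alpha\rceil}$ in episodes, provided that the backups of one known policy are also nearly linear. We prove that an exponent of order $1/\alpha$ is necessary. The main tool is an invariance principle, which turns approximate Bellman completeness into a way of merging many linear functions without adding up their errors.
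\end{abstract}

\section{Introduction}

Applications of RL with large state spaces rely on features that are designed by hand or learned in advance. Such features represent value functions only approximately, and a practitioner needs to know how accurate they must be. \citet{du2020good} gave a discouraging answer. Even with two actions, if every $Q^\pi$ is linear up to an error of order $\sqrt{H/d}$, finding a good policy can take $2^{\Omega(H)}$ episodes. Thus an efficient learner may have to amplify the approximation error by about $\sqrt d$. Adding features then improves the guarantee only if the error falls faster than $1/\sqrt d$.

The same factor appears under low inherent Bellman error, the standard assumption for approximate value iteration. \citet{zanette2020learning} obtained regret $\widetilde O(Hd\sqrt K+H\sqrt d\,\I K)$ over $K$ episodes, together with a lower bound. \citet{qiao2023logarithmic}, whose paper is our starting point, reached this regret with only $O(dH\log K)$ policy switches. For any fixed $\I>0$ the second term eventually dominates, so it determines the quality of the policy that is finally deployed.

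The known lower bound for this term uses exponentially many actions, whereas many control problems have only a handful. The two-action instance of \citet{du2020good} does not settle the matter, because it comes with no bound on the inherent Bellman error. This leaves a basic question: \emph{with few actions, must a sample-efficient learner amplify the inherent Bellman error by $\sqrt d$?}

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{|c|c|c|c|}
\hline
\textit{Result} & \textit{Setting} & \textit{Error$/\zeta$} & \textit{Episodes}\\
\hline
\textbf{Theorem \ref{thm:main}} & IBE, $A=2$ & $\widetilde O(d^{\alpha}H^{O(1/\alpha)})$ & $\mathrm{poly}$\\
\textbf{Corollary \ref{cor:two}} & IBE, $A=2$, $H=d^{o(1)}$ & $d^{o(1)}$ & $\mathrm{poly}$\\
\textbf{Theorem \ref{thm:main}} & IBE, reference policy & $\widetilde O(d^{\alpha}H^{O(1/\alpha)})$ & $\mathrm{poly}\cdot A^{\lceil 2/\alpha\rceil}$\\
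\citet{zanette2020learning} & IBE & $\widetilde O(H\sqrt d)$ & $\mathrm{poly}$\\
\citet{qiao2023logarithmic} & IBE & $\widetilde O(H\sqrt d)$ & $\mathrm{poly}$\\
\citet{amortila2024mitigating} & IBE, coverability $C$ & $O(H)$ & $\mathrm{poly}\cdot C$\\
\hline
\textbf{Lower bound (Corollary \ref{cor:tight})} & IBE, reference policy & if $\widetilde O(d^\alpha\mathrm{poly}(H))$ & $A^{\Omega(1/\alpha)}$\\
Lower bound \citep{du2020good} & nearly linear $Q^\pi$, $A=2$ & if $o(\sqrt{d/H})$ & $2^{\Omega(H)}$\\
\hline
\end{tabular}
\caption{New results are in bold. ``IBE'' stands for low inherent Bellman error, $\zeta$ is the approximation error, and ``poly'' is a polynomial in $d,H,1/\zeta$ whose degree may depend on $\alpha$. The coverability $C$ can be as large as $A^H$.}
\label{tab}
\end{table}

\noindent\textbf{Our contributions.} The answer is no. Table \ref{tab} compares the following results with earlier work.
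\begin{itemize}
\item For two actions, under the usual definition of inherent Bellman error and nothing else, we replace $\sqrt d$ by $d^\alpha$ for any fixed $\alpha>0$, at the price of polynomial factors in $H$ (Theorem \ref{thm:main}). When $H=d^{o(1)}$, the entire amplification is $d^{o(1)}$ (Corollary \ref{cor:two}). The algorithm needs only $\widetilde O(dH)$ batches.
\item For $A$ actions we prove the same result if the linear class is also nearly closed under the backups of one known reference policy. The sample complexity grows as $A^{O(1/\alpha)}$, and $A^{\Omega(1/\alpha)}$ is necessary (Theorem \ref{thm:lower} and Corollary \ref{cor:tight}). In this model, polynomially many episodes therefore suffice for every positive power of $d$, but not for a dimension-free guarantee.
\item The upper bounds rest on a structural fact: a nearly complete linear class cannot contain many functions that are hidden from one another's policies (Proposition \ref{prop:expose}). This takes the place of the elliptical potential argument, which is the source of the $\sqrt d$.
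\end{itemize}

\subsection{Related works}

The $\sqrt d$ amplification was identified by \citet{du2020good}. \citet{lattimore2020learning} traced it to linear bandits with many nearly orthogonal arms, and the lower bound of \citet{zanette2020learning} embeds such bandits. Earlier ways around it in RL need additional structure. \citet{du2024sparse} assume sparsity. The closest result, by \citet{amortila2024mitigating}, avoids amplification with a sample complexity proportional to the coverability of the MDP. Low inherent Bellman error does not bound coverability: recording the past actions in the state leaves $\I$ unchanged and raises coverability to $A^H$.

Other work on this model addresses different questions. \citet{xiong2023general} and \citet{zhao2023nearly} extend low switching cost to general function classes. \citet{golowich2024linear}, \citet{mhammedi2026end} and \citet{fan2026efficient} give computationally efficient algorithms when $\I=0$. \citet{golowich2024role} study inherent Bellman error in offline RL.

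Several of our ingredients have precedents. Eliminating optimistic value functions by their Bellman errors goes back to \citet{jiang2017contextual}. Our test adapts the disagreement-based regression of \citet{amortila2024mitigating}. Averaging maxima over random parameters, to create functions with linear backups, is an idea of \citet{golowich2024linear}. The gate in Lemma \ref{lem:gate} combines Lindeberg's method for a soft maximum \citep{chatterjee2005simple} with moment matching for the absolute value \citep{lepski1999estimation}. The configurations we exclude resemble the stars of \citet{hanneke2015minimax}, and our leave-one-out argument follows \citet{kane2017active}. The step that we believe is new is to nest the gate across layers, so that failure to explore contradicts the dimension of the class.

\section{Problem setup}\label{sec:setup}

\noindent\textbf{Notations.} Let $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For functions, $\|\cdot\|$ is the supremum norm. For a state-action function $f$ and a policy $\rho$, define the state functions
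\[
\M f(s)=\max_a f(s,a),\qquad \osc f(s)=\max_a f(s,a)-\min_a f(s,a),\qquad \rho f(s)=\sum_a\rho(a|s)f(s,a).
\]
We use $\osc$ for vectors in $\mathbb R^A$ as well. The notation $\widetilde O$ hides logarithmic factors.

\noindent\textbf{Markov Decision Processes.} The MDP has $H$ layers with arbitrary measurable state spaces, $A\ge2$ actions and a fixed initial state $s_1$. The transitions $P_h$ and mean rewards $r_h$ are unknown. Realized rewards are nonnegative and sum to at most $1$ in each episode. Policies are Markov and may be randomized, and a mixture draws one policy at the start of an episode. For a function $y$ on layer $h$, we abbreviate $\E_\pi[y(s_h,a_h)]$ to $\E_\pi y$.

\noindent\textbf{Values, Bellman operator.} Write $P_hV(s,a)=\E[V(s_{h+1})\mid s_h=s,a_h=a]$ and $\T_hf=r_h+P_h\M f$. The expected return of $\pi$ is $V^\pi$ and the optimal return is $V^\star$. The \emph{error} of $\pi$ is $V^\star-V^\pi$.

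\noindent\textbf{Regret and switching cost.} The regret is the sum of the errors of the policies played in $K$ episodes. The switching cost counts how often consecutive policies differ. A batch is a group of episodes whose policies are all chosen before any of them is run.

\subsection{Low inherent Bellman error}

The learner knows bounded features $\phi_h(s,a)\in\mathbb R^d$. Let $\F_h=\{\phi_h^\top\theta:\theta\in\mathbb R^d\}$, $\F_{H+1}=\{0\}$ and $\B_h=\{f\in\F_h:\|f\|\le1\}$. Put $\dist_h(y)=\min_{g\in\F_h}\|y-g\|$, which is a seminorm.

\begin{definition}[\citealp{zanette2020learning}]
The inherent Bellman error is
\[
\I=\max_{h\in[H]}\ \sup_{f\in\B_{h+1}}\ \min_{g\in\B_h}\|g-\T_hf\|.
\]
\end{definition}

We also fix a known \emph{reference policy} $\rho$ and set $\I_\rho=\max_{h\in[H]}\sup_{f\in\B_{h+1}}\dist_h(P_h\rho f)$. This policy need not earn reward or explore well. Since $P_h\M f=\T_hf-\T_h0$, rescaling gives
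\begin{equation}\label{eq:closure}
\dist_h(P_h\M f)\le2\I\|f\|,\qquad \dist_h(P_h\rho f)\le\I_\rho\|f\|\qquad\text{for all }f\in\F_{h+1}.
\end{equation}

\noindent\textbf{Two actions need no extra assumption.} If $A=2$ and $\rho$ is uniform, then $\rho f=\frac12(\M f-\M(-f))$. Hence $P_h\rho f=\frac12(\T_hf-\T_h(-f))$, and
\begin{equation}\label{eq:two}
\I_\rho\le\I.
\end{equation}
The same identity holds for any $A$ if the features at each state are centrally symmetric about their mean under $\rho$. If each state has an action with zero features, playing it gives $\I_\rho=0$. In a linear MDP, $\I_\rho=0$ for every $\rho$.

\section{Main algorithm}

The inputs are an integer $L\ge1$, a failure probability $\delta\in(0,1)$, and a tolerance $\zeta\in(0,1]$ with $\zeta\ge\max\{\I,\I_\rho\}$. Increasing $L$ lowers the power of $d$ in the error. Let $k=\lceil(d+1)^{1/L}\rceil\ge2$, and let $m$ be the least even integer with $4^m\ge3k$. Define
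\begin{equation}\label{eq:par}
\begin{gathered}
\Gamma=2\pi m^2(1+\ln A),\qquad \tau=3(H+k)\zeta,\qquad \Delta=4k\tau(10H\Gamma)^L,\\
U=2H(2HA)^L,\qquad N=dH^{L+1}+1.
\end{gathered}
\end{equation}

\noindent\textbf{Hypotheses.} Choose a $\zeta$-net $\C_h\subseteq\B_h$ in the supremum norm with $|\C_h|\le(3/\zeta)^d$. A hypothesis is a tuple $f\in\C=\C_1\times\dots\times\C_H$, with $f_{H+1}=0$. It predicts the value $v(f)=\M f_1(s_1)$. Its greedy policy $\pi_f$ breaks ties in a fixed order.

\noindent\textbf{Exploration.} For a policy $\pi$, the mixture $\Exp(\pi)$ draws $t$ uniformly from $[H]$ and follows $\pi$ before step $t$. At each step from $t$ on, it takes a uniform action with probability $1/(2H)$ and otherwise follows $\rho$.

\noindent\textbf{A thresholded test.} For $f\in\C$, $h\in[H]$ and $g\in\C_h$, let $\omega=\operatorname{sign}(f_h-g)\,(|f_h-g|-\tau)_+$. Given a batch, compute
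\begin{equation}\label{eq:test}
D_h(f,g)=\sum_{\text{episodes}}\Big[\omega\cdot(f_h-y)-2\zeta|\omega|-\tfrac14\omega^2\Big].
\end{equation}
Here $\omega$ and $f_h$ are evaluated at $(s_h,a_h)$, and $y$ is the observed reward at step $h$ plus $\M f_{h+1}(s_{h+1})$. The threshold prevents small errors on common states from masking a large error on rare states.

\noindent\textbf{Algorithmic design.} Put $Z=1+dH\ln(3/\zeta)$, $J=\lceil\log_2(3|\C|/\delta)\rceil$ and $\iota=\ln(9JH(3/\zeta)^{3d}/\delta)$. Algorithm \ref{alg:main} uses the sample sizes
\[
n_1=\lceil2NZ\rceil,\qquad n_2=\left\lceil\frac{48\,\iota\,Ud\,n_1}{\tau^2}\right\rceil,\qquad n_3=\left\lceil\frac{\ln(6Jn_1/\delta)}{2\zeta^2}\right\rceil.
\]

\begin{algorithm}[tbh]
\caption{Thresholded elimination}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input}: features, reference policy $\rho$, and $L,\zeta,\delta$. \textbf{Initialize}: $\V_1=\C$.
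\FOR{$j=1,\dots,J$, as long as $\V_j\ne\emptyset$}
\STATE Rank $\V_j$ by decreasing $v(f)$.
\STATE Draw $n_1$ hypotheses independently, choosing rank $p$ with probability proportional to $1/p$.
\STATE Collect $n_2$ independent episodes. Each picks one of these draws $f$ uniformly and runs $\Exp(\pi_f)$.
\STATE Set $\V_{j+1}=\{f\in\V_j: D_h(f,g)\le5\iota\text{ for all }h\in[H],\,g\in\C_h\}$.
\ENDFOR
\STATE For every $f$ drawn in any round, run $\pi_f$ for $n_3$ episodes.
\STATE \textbf{Output}: the policy $\widehat\pi$ with the largest average return.
\end{algorithmic}
\end{algorithm}

We would like to sample uniformly among the optimistic hypotheses, but their number is unknown. Sampling by reciprocal rank simulates this, at a loss of a factor $Z$, whatever that number is.

\noindent\textbf{Computational efficiency.} The algorithm enumerates an exponentially large net. As in \citet{zanette2020learning} and \citet{qiao2023logarithmic}, the guarantees are statistical.

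\section{Main results}

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $C_0\ge10$ with the following property. Let $L\ge1$ be an integer and let $\zeta\in(0,1]$ satisfy $\zeta\ge\max\{\I,\I_\rho\}$. With probability at least $1-\delta$, Algorithm \ref{alg:main} returns a policy with
\[
V^\star-V^{\widehat\pi}\le\kappa_L\,\zeta,\qquad \kappa_L=d^{2/L}H^2\big(C_0H\ln^2(2d)\ln A\big)^L.
\]
It uses $\widetilde O(d^5H^{2L+2}(2A)^L/\zeta^2)$ episodes in $O(dH\log(3/\zeta)+\log(1/\delta))$ batches, and its switching cost is $\widetilde O(d^3H^{L+4})$. When $A=2$ and $\rho$ is uniform, it suffices that $\zeta\ge\I$.
\end{theorem}

Taking $L=\lceil2/\alpha\rceil$ gives the bounds in the introduction. They improve on $H\sqrt d\,\zeta$ once $d$ exceeds a sufficiently large polynomial in $H$ and $\log A$.

\noindent\textbf{Application to two actions.} Here $L$ can grow with $d$ while the sample complexity remains a fixed polynomial.

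\begin{corollary}[Subpolynomial amplification]\label{cor:two}
Let $A=2$, $d\ge2$ and $\Lambda=\ln(C_0H\ln^2(2d))$, and let $\zeta\in(0,1]$ satisfy $\zeta\ge\I$. With $\widetilde O(d^6H^5/\zeta^2)$ episodes, one can find with probability $1-\delta$ a policy of error at most
\[
H^2\exp\big(\Lambda+3\sqrt{\Lambda\ln d}\big)\,\zeta.
\]
For $H=d^{o(1)}$, this is $d^{o(1)}\zeta$.
\end{corollary}

This separates two common notions of a good representation. Take two actions and $H=\lceil\ln^2d\rceil$. If we know only that all $Q^\pi$ are nearly linear, an approximation error of $d^{-1/2+o(1)}$ can already rule out polynomial sample complexity \citep{du2020good}. In contrast, an inherent Bellman error as large as $d^{-0.01}$ allows a policy of error $o(1)$ to be found with polynomially many episodes.

\noindent\textbf{Application to regret.} Playing $\widehat\pi$ in all remaining episodes gives the following bound.

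\begin{corollary}\label{cor:regret}
Let $K\ge2$ and $\I'=\max\{\I,\I_\rho\}\le1$. There is an algorithm with $O(dH\log K+\log(1/\delta))$ batches and switching cost $\widetilde O(d^3H^{L+4})$ whose regret is, with probability $1-\delta$, at most
\[
\kappa_L\I'K+\widetilde O\big((\kappa_L+d^5H^{2L+2}(2A)^L)K^{2/3}\big).
\]
\end{corollary}

\noindent\textbf{Optimal order of the exponent of $A$.} The next result shows that the exponent of $A$ must grow as $\alpha$ decreases.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $H\ge1$, $A\ge2$, $\zeta\in(0,1]$ and $d\ge H\ln A\,(8/\zeta)^{4H+6}$. There is a family of MDPs with common $d$-dimensional features such that $\I\le\zeta$, and $\I_\rho\le\zeta$ for every $\rho$. Any algorithm that finds a policy of error at most $1/2$ with probability at least $1/2$ on each of them needs $A^H/2-2$ episodes.
\end{theorem}

Call $b$ \emph{achievable for $\alpha$} if, under the assumptions of Theorem \ref{thm:main}, some algorithm attains error $d^\alpha\mathrm{poly}(H,\log(dA))\zeta$ with probability $1/2$ using $\mathrm{poly}(d,H,1/\zeta)A^b$ episodes. The polynomials may depend on $\alpha$.

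\begin{corollary}\label{cor:tight}
For $0<\alpha\le1/11$, the exponent $\lceil2/\alpha\rceil$ is achievable, and no exponent below $\lfloor1/(11\alpha)\rfloor$ is.
\end{corollary}

\section{Proof sketch}

This section explains the arguments. The appendices contain complete proofs.

\subsection{Upper bounds}

A hypothesis that greatly overestimates the return of its own policy has a large Bellman residual along that policy. Up to $2\zeta$, the residual is a linear function. This suggests the following definition.

\begin{definition}\label{def:needle}
A \emph{needle} is a triple $(h,e,\pi)$ with $e\in\F_h$, $\|e\|\le2$ and $\E_\pi e\ge\Delta$. A policy $\pi'$ \emph{exposes} it if
\[
\E_{\Exp(\pi')}\big[(|e|-\tau)_+^2\big]>\frac{\tau^2}{Ud}.
\]
\end{definition}

\begin{proposition}[Few needles can hide from each other]\label{prop:expose}
Assume $\zeta\ge\max\{\I,\I_\rho\}$. In any list of $N$ needles $(h_i,e_i,\pi_i)$, there are positions $i\ne j$ such that $\pi_j$ exposes the $i$-th needle.
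\end{proposition}

The test \eqref{eq:test} removes every hypothesis whose needle is exposed. By symmetry, each round therefore either draws a good policy or halves the number of optimistic hypotheses in expectation.

To prove the proposition, suppose that $d+1$ needles are hidden from each other. For every subset $S$ of them, we construct a linear function that is large under $\pi_j$ exactly when $j\in S$. This is impossible in dimension $d$.

The obvious candidate is $\sum_{i\in S}e_i$. It fails because each term may contribute $\tau$ under the other policies, and even with random signs these contributions add up to about $\sqrt d\,\tau$. We use the maximum in the Bellman operator to combine the needles differently.

\begin{lemma}[Merging gate]\label{lem:gate}
There is a map $G:(\mathbb R^A)^k\to\mathbb R$ such that:
\begin{enumerate}
\item[(a)] $|G(v_1,\dots,v_k)|\le\Gamma\max_i\osc v_i$;
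\item[(b)] $|G(v_1,\dots,v_k)-\osc v_i|\le\frac14\Gamma k\max_{j\ne i}\osc v_j$ for every $i$;
\item[(c)] for $f_1,\dots,f_k\in\F_{h+1}$, applying $G$ at each state gives
\[
\dist_h\big(P_hG(f_1,\dots,f_k)\big)\le\Gamma k\,\I\max_i\|f_i\|.
\]
\end{enumerate}
\end{lemma}

By (a), the gate merges $k$ functions while increasing their norm and their unwanted contributions by a factor that is only polylogarithmic in $k$. By (b), a single large input remains visible. By (c), the output is nearly linear one layer earlier, so it can enter another gate. The factors of $k$ in (b) and (c) do not compound across levels. A tree of depth $L$ thus merges $k^L\ge d+1$ needles at a cost of about $k^2O(\Gamma)^L$.

The gate sees only differences between actions, so we need $L$ layers at which the choice of action matters for reaching the needle. If there were fewer, a few random deviations from $\rho$ would expose it. Finding these layers costs a factor $(2H)^L$ in the error.

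\subsection{Lower bound}

We hide a reward at one leaf of an $A$-ary tree with nearly orthogonal features, as in \citet{du2020good}. The new task is to control the backup of \emph{every} bounded linear function. We add states that force such a function to have a parameter of small Euclidean norm. It is then large at only a few nodes, and its backup is nearly linear. The permitted norm grows by $O(1/\zeta)$ per layer, so dimension $d$ supports a depth of order $\log d/\log(1/\zeta)$.

\section{Extension to unknown inherent Bellman error}\label{sec:unknown}

The learner does not need an upper bound on the approximation error.

\begin{corollary}\label{cor:unknown}
Let $\varepsilon\in(0,1]$ and $L\ge1$. Without knowing $\I$ or $\I_\rho$, one can use $\widetilde O(d^5H^{2L+2}(2A)^L/\varepsilon^2)$ episodes to find, with probability $1-\delta$, a policy of error at most $3\kappa_L\max\{\I,\I_\rho,\varepsilon\}$.
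\end{corollary}

\section{Conclusion and future work}

With two actions, the $\sqrt d$ amplification of inherent Bellman error can be reduced to any positive power of $d$, using polynomially many episodes and few batches. With a nearly linear reference policy the result extends to $A$ actions, and the exponent of $A$ in the sample complexity has the optimal order.

Several questions remain. For $A\ge3$, we do not know whether the condition on $\I_\rho$ can be dropped. For $A=2$, our lower bound does not exclude an error of $\mathrm{poly}(H)\,\I$. Our regret bound has a $K^{2/3}$ term where earlier bounds have $\sqrt K$, and the algorithm is not computationally efficient. Finally, the proof uses the standard normalization of $\B_h$ by the supremum norm. It does not apply if completeness is assumed only on a smaller Euclidean ball of parameters.

\appendix

\section{Proof of Theorem \ref{thm:main}}

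We construct the gate, deduce Proposition \ref{prop:expose}, and then analyze the algorithm.

\subsection{Proof of Lemma \ref{lem:gate}}

Let $X=\cos\Theta_+$ and $Y=\cos\Theta_-$, where $\Theta_\pm$ has density $(1\pm\cos m\theta)/\pi$ on $[0,\pi]$. Both variables lie in $[-1,1]$, and both are symmetric because $m$ is even. For $p<m$, the function $\cos^p\theta$ is orthogonal to $\cos m\theta$, so $\E X^p=\E Y^p$. On the other hand,
\[
\gamma:=\frac{\E|X|-\E|Y|}2=\frac1\pi\int_0^\pi|\cos\theta|\cos m\theta\,d\theta=\frac{2(-1)^{m/2+1}}{\pi(m^2-1)}.
\]
In particular, $1/|\gamma|\le\pi m^2/2\le\Gamma/4$. With independent copies $X_i$ and $Y_i$, define
\[
G(v_1,\dots,v_k)=\frac1\gamma\left(\E\max_a\sum_{i=1}^kX_iv_i(a)-\E\max_a\sum_{i=1}^kY_iv_i(a)\right).
\]
Adding a constant to $v_i$ does not change $G$. In (a) and (b) we may therefore assume that $\max_av_i(a)=-\min_av_i(a)=\frac12\osc v_i$.

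\noindent\textbf{Part (a).} Let $W=\max_i\osc v_i$. The case $W=0$ is trivial. Otherwise put $\Phi(z)=4W\ln\sum_ae^{z_a/(4W)}$, so that
\begin{equation}\label{eq:soft}
0\le\Phi(z)-\max_az_a\le4W\ln A.
\end{equation}
For fixed $z\in\mathbb R^A$ and $i$, we have $\Phi(z+xv_i)=\Phi(z)+4W\psi(x)$, where
\[
\psi(x)=\ln\sum_ap_ae^{xv_i(a)/(4W)}
\]
and $(p_a)$ is a probability vector. For complex $|x|\le4$, the sum is within $e^{1/2}-1<0.65$ of $1$. Hence $\psi$ is analytic on this disc, and $|\psi|\le-\ln0.35<1.05$ there. By Cauchy's estimates, on $[-1,1]$ it differs from its Taylor polynomial of degree $m-1$ by at most $1.05\sum_{p\ge m}4^{-p}=1.4\cdot4^{-m}$. The moments below $m$ agree, so
\[
|\E\psi(X)-\E\psi(Y)|\le2.8\cdot4^{-m}\le1/k.
\]
Replace $X_i$ by $Y_i$ one index at a time, conditioning on the other variables. In total, $\E\Phi(\sum_iX_iv_i)$ changes by at most $4W$. Together with \eqref{eq:soft}, this gives $|G|\le4W(1+\ln A)/|\gamma|\le\Gamma W$.

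\noindent\textbf{Part (b).} If only $v_i$ is nonzero, the two expectations are $\frac12\E|X|\osc v_i$ and $\frac12\E|Y|\osc v_i$, so $G=\osc v_i$. Restoring the other vectors changes each expectation by at most $\frac12\sum_{j\ne i}\osc v_j$. Now use $1/|\gamma|\le\Gamma/4$.

\noindent\textbf{Part (c).} For $x\in[-1,1]^k$, let $y_x=P_h\M(\sum_ix_if_i)$. By \eqref{eq:closure}, $\dist_h(y_x)\le2k\I\max_i\|f_i\|$. The map $x\mapsto y_x$ is continuous in the supremum norm and $\dist_h$ is a continuous seminorm, so every average of the $y_x$ obeys the same bound. The function $P_hG(f_1,\dots,f_k)$ is $1/\gamma$ times a difference of two such averages, and $4/|\gamma|\le\Gamma$. \qed

\subsection{Proof of Proposition \ref{prop:expose}}

Suppose that no needle in the list is exposed by the policy at another position. Since a needle exists, $\Delta\le2$. By \eqref{eq:par}, this implies $H\zeta\le1/2$ and $k\zeta\le1/2$. Put $\lambda=5\Gamma$, so that $\Delta=4k\tau(2H\lambda)^L$.

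\noindent\textbf{Step 0: backups and deviations.} For a function $y$ on layer $t$, define $\R_{t,t}y=y$ and $\R_{h,t}y=P_h\rho\,\R_{h+1,t}y$ for $h<t$. These operators are conditional expectations under $\rho$. We claim that
\begin{equation}\label{eq:carry}
\dist_h(\R_{h,t}f)\le\big((1+\zeta)^{t-h}-1\big)\|f\|\le2H\zeta\|f\|\qquad(f\in\F_t).
\end{equation}
Indeed, an approximation on layer $h+1$ with error $\epsilon\|f\|$ has norm at most $(1+\epsilon)\|f\|$. By \eqref{eq:closure}, it yields an approximation on layer $h$ with error $(\epsilon+\zeta(1+\epsilon))\|f\|$. Induction gives \eqref{eq:carry}.

Next let $q_h=\R_{h,t}y$. For any policy $\pi$, we have $\E_\pi q_h-\E_\pi q_{h-1}=\E_\pi[q_h-\rho q_h]\le\E_\pi\osc q_h$. Summing over $h$ gives the performance difference bound
\begin{equation}\label{eq:tele}
\E_\pi y\le\M\R_{1,t}y(s_1)+\sum_{h=2}^t\E_\pi\osc(\R_{h,t}y).
\end{equation}

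Call $\sigma$ a \emph{deviation of $\pi$} if, for some $t\in[H]$, it follows $\pi$ before step $t$ and follows $\rho$ at all but at most $L$ of the remaining steps. The likelihood ratio of its trajectory law to that of $\Exp(\pi)$ is at most
\[
H\,\big(1-\tfrac1{2H}\big)^{-H}(2HA)^L\le U.
\]
Consider at most $d$ needles on a common layer, none exposed by $\pi$, and let $b=\max_i(|e_i|-\tau)_+$ over these needles. Definition \ref{def:needle} gives, for every deviation $\sigma$ of $\pi$,
\begin{equation}\label{eq:hidden}
\E_\sigma b\le\big(U\,\E_{\Exp(\pi)}b^2\big)^{1/2}\le\tau.
\end{equation}

Finally, given layers $t_0>t_1>\cdots$ and functions $g_0$ and $b_0\ge0$ on layer $t_0$, define functions on layer $t_\ell$ by
\begin{equation}\label{eq:chain}
g_\ell=P_{t_\ell}\osc(\R_{t_\ell+1,t_{\ell-1}}g_{\ell-1}),\qquad b_\ell=P_{t_\ell}\M(\R_{t_\ell+1,t_{\ell-1}}b_{\ell-1}).
\end{equation}
The function $b_\ell$ is the conditional expectation of $b_0$ under a policy that acts greedily at the $\ell$ steps $t_1+1,\dots,t_\ell+1$ and follows $\rho$ elsewhere. Since $\osc y\le2\M|y|$, induction also shows that
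\begin{equation}\label{eq:dominate}
|g_0|\le\tau+b_0\quad\Longrightarrow\quad|g_\ell|\le2^\ell(\tau+b_\ell).
\end{equation}

\noindent\textbf{Step 1: each needle has $L$ layers where actions matter.} Fix $i$, and let $t_0=h_i$, $g_0=e_i$ and $b_0=(|e_i|-\tau)_+$. We construct $t_0>\dots>t_L\ge1$ such that
\begin{equation}\label{eq:signal}
\E_{\pi_i}g_\ell\ge\Delta/(2H)^\ell\qquad(0\le\ell\le L).
\end{equation}
For $\ell=0$ this is the definition of a needle. Suppose it holds for some $\ell<L$, and apply \eqref{eq:tele} to $g_\ell$.

The quantity $\M\R_{1,t_\ell}b_\ell(s_1)$ equals $\E_\sigma b_0$ for a policy $\sigma$ that differs from $\rho$ in at most $\ell+1\le L$ steps. Choose any $j\ne i$, which is possible because $N\ge2$. Then $\sigma$ is a deviation of $\pi_j$ with $t=1$. By \eqref{eq:hidden} and \eqref{eq:dominate}, the first term in \eqref{eq:tele} is at most
\[
2^{\ell+1}\tau\le\tfrac12\Delta/(2H)^\ell.
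\]
The sum in \eqref{eq:tele} is therefore nonempty, and for some $h\in\{2,\dots,t_\ell\}$ its $h$-th term is at least $\Delta/(2H)^{\ell+1}$. Taking $t_{\ell+1}=h-1$ proves \eqref{eq:signal} for $\ell+1$.

There are at most $H^{L+1}$ possible sequences $(t_0,\dots,t_L)$. Since $N>dH^{L+1}$, some $d+1$ needles have the same sequence. We keep these needles and number them $1,\dots,d+1$.

\noindent\textbf{Step 2: merging a subset.} Assign the needles to distinct leaves of a complete $k$-ary tree of depth $L$. Fix $S\subseteq[d+1]$. We attach to each node $v$ of height $\ell$ a function $u_v\in\F_{t_\ell}$.

The leaf of a needle $i\in S$ receives $e_i$, and all other leaves receive $0$. For a node $v$ of height $\ell\ge1$, abbreviate $\R=\R_{t_\ell+1,t_{\ell-1}}$ and $P=P_{t_\ell}$. For each child $c$, let $w_c$ be a best approximation to $\R u_c$ in $\F_{t_\ell+1}$. Let $u_v$ be a best approximation to $PG((w_c)_c)$ in $\F_{t_\ell}$. Denote the function at the root by $u^S$.

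To analyze this construction, fix $j\in[d+1]$ and start \eqref{eq:chain} from
\[
g_0=e_j,\qquad b_0=\max_{i\ne j}(|e_i|-\tau)_+.
\]
Call a node \emph{active} if $j\in S$ and the leaf of $j$ lies in its subtree. We claim that each node $v$ of height $\ell$ satisfies the following pointwise bounds:
\begin{align}
|u_v|&\le2\lambda^\ell,\label{eq:i}\\
|u_v|&\le\lambda^\ell(\tau+b_\ell)&&\text{if $v$ is inactive},\label{eq:ii}\\
|u_v-g_\ell|&\le k\lambda^\ell(\tau+b_\ell)&&\text{if $v$ is active}.\label{eq:iii}
\end{align}
They hold at the leaves. Assume them at height $\ell-1$, and put $\mu=\lambda^{\ell-1}$ and $\bar b=\M\R b_{\ell-1}$, so that $P\bar b=b_\ell$. By \eqref{eq:carry} and Lemma \ref{lem:gate}(c),
\begin{equation}\label{eq:approx}
\|w_c-\R u_c\|\le4H\zeta\mu,\qquad\|w_c\|\le4\mu,\qquad\|u_v-PG((w_c)_c)\|\le4\Gamma k\zeta\mu.
\end{equation}
Lemma \ref{lem:gate}(a) now gives $\|u_v\|\le8\Gamma\mu+4\Gamma k\zeta\mu\le10\Gamma\mu$, which is \eqref{eq:i}.

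Every inactive child satisfies
\begin{equation}\label{eq:child}
\osc w_c\le2\mu(\tau+4H\zeta+\bar b).
\end{equation}
If $v$ is inactive, so are all its children. Since $8H\zeta+4k\zeta\le\frac83\tau$, Lemma \ref{lem:gate}(a) and \eqref{eq:approx} give
\[
|u_v|\le\Gamma\mu\,(2\tau+8H\zeta+2b_\ell+4k\zeta)\le5\Gamma\mu(\tau+b_\ell).
\]
This is \eqref{eq:ii}.

If $v$ is active, it has exactly one active child $c$. For that child,
\[
|\osc w_c-\osc(\R g_{\ell-1})|\le2\mu\big(k(\tau+\bar b)+4H\zeta\big).
\]
Use Lemma \ref{lem:gate}(b), with \eqref{eq:child} for the other children. Then apply $P$ and \eqref{eq:approx} to obtain
\begin{align*}
|u_v-g_\ell|&\le\mu\Big[2k(\tau+b_\ell)+\tfrac12\Gamma k(\tau+4H\zeta+b_\ell)+(8H\zeta+4\Gamma k\zeta)\Big]\\
&\le\big(2+\tfrac76+\tfrac43\big)\Gamma k\mu(\tau+b_\ell)\le k\lambda^\ell(\tau+b_\ell).
\end{align*}
The second line uses $4H\zeta\le\frac43\tau$, $\Gamma\ge1$ and $k\ge2$. This proves \eqref{eq:iii}.

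\noindent\textbf{Step 3: a contradiction with the dimension.} The quantity $\E_{\pi_j}b_L$ is the expectation of $b_0$ under a deviation of $\pi_j$ with $t=t_L+1$. By \eqref{eq:hidden}, it is at most $\tau$. By \eqref{eq:signal}, $\E_{\pi_j}g_L\ge4k\lambda^L\tau$. The function $u^S$ does not depend on $j$, so for all $S$ and $j$,
\[
\E_{\pi_j}u^S\ge2k\lambda^L\tau\ge4\lambda^L\tau\quad\text{if }j\in S,\qquad\quad \E_{\pi_j}u^S\le2\lambda^L\tau\quad\text{if }j\notin S.
\]
The $d+1$ functionals $u\mapsto\E_{\pi_j}u$ on $\F_{t_L}$ are linearly dependent. Choose a nonzero vector $\beta$ such that $\sum_j\beta_j\E_{\pi_j}u=0$ for all $u\in\F_{t_L}$. Let $S=\{j:\beta_j>0\}$ and $S'=\{j:\beta_j<0\}$. For $u=u^S-u^{S'}$, every term with $\beta_j\ne0$ is strictly positive, a contradiction. \qed

\subsection{Proof of the error bound}

\noindent\textbf{Honest hypotheses.} For each $f\in\C$ and $h\in[H]$, there is $g_h^f\in\C_h$ with $\|g_h^f-\T_hf_{h+1}\|\le2\zeta$. Put $e_h^f=f_h-g_h^f$, so that $e_h^f\in\F_h$ and $\|e_h^f\|\le2$. Backward induction likewise gives $f^\star\in\C$ with $\|f_h^\star-\T_hf_{h+1}^\star\|\le2\zeta$ for all $h$. Since $\T_h$ is nonexpansive, $v(f^\star)\ge V^\star-2H\zeta$.

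Call $f$ \emph{honest} if $\E_{\pi_f}e_h^f<\Delta$ for every $h$. For each dishonest $f$, fix a layer $h$ where this fails, and call $(h,e_h^f,\pi_f)$ its needle. Telescoping gives $v(f)-V^{\pi_f}=\sum_h\E_{\pi_f}[f_h-\T_hf_{h+1}]$. Thus an honest $f$ with $v(f)\ge v(f^\star)$ satisfies
\begin{equation}\label{eq:honest}
V^\star-V^{\pi_f}\le H\Delta+4H\zeta.
\end{equation}
Call a round \emph{successful} if it draws such a hypothesis.

\noindent\textbf{Accuracy of the tests.} Condition on the past and on the draws of a round. Its episodes are then independent and identically distributed. In \eqref{eq:test}, we have $|\omega|\le2$ and $y\in[-1,2]$. The variable $\xi=\T_hf_{h+1}(s_h,a_h)-y$ has mean zero given $(s_h,a_h)$. Call the round \emph{accurate} if, for all $h$ and all $(f_h,f_{h+1},g)$,
\[
\Big|\sum\omega\xi\Big|\le\tfrac14\sum\omega^2+\tfrac92\iota,\qquad\sum\omega^2\ge\tfrac12n_2\E\omega^2-4\iota.
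\]
By Lemma \ref{lem:conc}, the probability that some round is inaccurate is at most $3JH(3/\zeta)^{3d}e^{-\iota}=\delta/3$.

An accurate round retains $f^\star$. Indeed, $\omega\cdot(f_h^\star-\T_hf_{h+1}^\star)\le2\zeta|\omega|$, so $D_h(f^\star,g)\le\frac92\iota$ for all $h$ and $g$.

An accurate round also removes each dishonest $f$ whose needle is exposed by the policy of a drawn hypothesis. To see this, take the layer $h$ of the needle and $g=g_h^f$. Exposure gives $\E\omega^2>\tau^2/(Udn_1)$, so $\sum\omega^2>20\iota$. Moreover,
\[
\omega\cdot(f_h-\T_hf_{h+1})-2\zeta|\omega|\ge|\omega|(|\omega|+\tau-4\zeta)\ge\omega^2.
\]
It follows that $D_h(f,g)\ge\frac12\sum\omega^2-\frac92\iota>5\iota$.

\noindent\textbf{Progress in one round.} Let $\W_j=\{f\in\V_j:v(f)\ge v(f^\star)\}$. Condition on a past in which all rounds were accurate, so that $f^\star\in\W_j$. The set $\W_j$ is an initial segment of the ranking, and $\sum_{p\le|\C|}1/p\le Z$. Each of its members is therefore drawn with probability at least $1/(Z|\W_j|)$. We can thus generate each draw by marking it with probability $1/Z$, taking it uniformly from $\W_j$ if it is marked, and taking it from a residual distribution otherwise.

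Let $f^1,\dots,f^X$ be the marked draws, where $X\sim\mathrm{Bin}(n_1,1/Z)$. For the analysis, add an independent uniform element $f^0$ of $\W_j$. Call a position $i\in\{0,\dots,X\}$ \emph{isolated} if both of the following hold:
\begin{itemize}
\item no other position holds an honest hypothesis;
\item either $f^i$ is honest, or no policy at another position exposes its needle.
\end{itemize}
If some position holds an honest hypothesis, at most one position is isolated. Otherwise, fewer than $N$ are isolated, by Proposition \ref{prop:expose}. The positions are exchangeable given $X$, so
\[
\Pr(0\text{ is isolated})\le\E\frac N{X+1}\le\frac{NZ}{n_1+1}\le\frac12.
\]
If the round is accurate and unsuccessful and $f^0$ survives it, then position $0$ is isolated. Consequently,
\[
\E\big[\,|\W_{j+1}|\,\mathbf 1\{\text{round $j$ is accurate and unsuccessful}\}\;\big|\;\text{past}\big]\le\tfrac12|\W_j|.
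\]

\noindent\textbf{Conclusion.} If all $J$ rounds are accurate, then $|\W_{J+1}|\ge1$. By iterating the last display, the probability that all rounds are accurate and unsuccessful is at most $2^{-J}|\C|\le\delta/3$.

By Hoeffding's inequality, all the final estimates of returns are within $\zeta$ of their means, except with probability $\delta/3$. With probability at least $1-\delta$, \eqref{eq:honest} therefore gives
\[
V^\star-V^{\widehat\pi}\le H\Delta+4H\zeta+2\zeta\le2H\Delta=24Hk(H+k)(10H\Gamma)^L\zeta.
\]
We have $H+k\le2Hk$, $k\le3d^{1/L}$ and $\Gamma=O(\ln^2(2d)\ln A)$. The bound is thus at most $\kappa_L\zeta$ for a suitable absolute constant $C_0$. The statement about two actions follows from \eqref{eq:two}.

\subsection{Proof of the episode and switching cost bounds}

We have $J=\widetilde O(dH)$, $\iota=\widetilde O(d)$, $n_1=\widetilde O(d^2H^{L+2})$ and $\tau\ge3H\zeta$. The number of episodes is at most
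\[
Jn_2+Jn_1n_3=\widetilde O\big(d^5H^{2L+2}(2A)^L/\zeta^2\big).
\]
Each round is one batch, and the final evaluation is one more. Within a round, draw the pair $(f,t)$ of every episode in advance, and run episodes with equal pairs consecutively. This leaves the distribution of the test statistics unchanged and uses at most $n_1H$ Markov policies. The total switching cost is at most $Jn_1(H+1)=\widetilde O(d^3H^{L+4})$. \qed

\section{Proof of Theorem \ref{thm:lower}}

Put
\[
\epsilon=\zeta/4,\qquad c_h=(2/\epsilon)^{H-h+1},\qquad q=2c_1^2/\epsilon^2,\qquad \eta=\epsilon/q.
\]
The assumption on $d$ implies $d\ge4H\ln A/\eta^2$. Two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have an inner product exceeding $\eta$ in absolute value with probability at most $2e^{-d\eta^2/2}$. By a union bound, for each $h\in[H]$ there are unit vectors $(u_z)_{z\in[A]^h}$ whose pairwise inner products are at most $\eta$ in absolute value. The Gram matrix of any $2q$ or fewer of them has operator norm at most $1+2q\eta\le2$.

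\noindent\textbf{The MDPs.} Layer $h$ has two kinds of states.
\begin{itemize}
\item \emph{Tree states} are words $w\in[A]^{h-1}$, and $s_1$ is the empty word. Action $a$ has feature $u_{wa}$ and leads to $wa$. We identify the pair $(w,a)$ with the word $wa$.
\item \emph{Auxiliary states} are the points $x$ of the Euclidean unit ball. Every action has feature $x/c_h$ and leads to the auxiliary state $0$ of the next layer.
\end{itemize}
For an unknown $z^\star\in[A]^H$, the pair $z^\star$ has reward $1$. All other rewards are $0$. The auxiliary states are never visited, but they ensure that every function in $\B_h$ has a parameter with $\|\theta\|_2\le c_h$.

\noindent\textbf{Inherent Bellman error.} At layer $H$, the parameter $u_{z^\star}$ defines an element of $\B_H$ within $\max\{\eta,1/c_H\}\le\zeta$ of the reward.

Now let $h<H$, and let $f\in\B_{h+1}$ have parameter $\theta$. Define $S=\{z\in[A]^{h+1}:|u_z^\top\theta|>\epsilon\}$. Over any $2q$ or fewer words, $\sum_z(u_z^\top\theta)^2\le2c_{h+1}^2\le q\epsilon^2$. Hence $S$ cannot contain $\lfloor q\rfloor+1$ words, and
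\[
|S|\le q,\qquad\sum_{z\in S}(u_z^\top\theta)^2\le2c_{h+1}^2.
\]
Let $y$ be either $P_h\M f$ or $P_h\rho f$, and let $S'\subseteq[A]^h$ be the set of parents of words in $S$. Since $|y(z)|\le\max_a|u_{za}^\top\theta|\le1$, we have $|y(z)|\le\epsilon$ outside $S'$, and $\sum_{z\in S'}y(z)^2\le2c_{h+1}^2$.

Take $\theta'=\sum_{z\in S'}y(z)u_z$. On the tree, $|u_z^\top\theta'-y(z)|\le\epsilon+q\eta=2\epsilon$. On the auxiliary states $y=0$, and the Gram bound gives $\|\theta'\|_2\le2c_{h+1}=\epsilon c_h$, so the error there is at most $\epsilon$. Dividing $\phi_h^\top\theta'$ by $1+2\epsilon$ places it in $\B_h$ and changes it by at most $2\epsilon$. Therefore $\I$ and $\I_\rho$ are both at most $4\epsilon=\zeta$.

\noindent\textbf{Hardness.} Choose $z^\star$ uniformly, and fix the randomness of a learner that uses $n$ episodes. Until it visits $z^\star$, it behaves as it would if all rewards were zero. In that run it visits at most $n$ leaves, and its output policy reaches at most two leaves with probability $1/2$ or more. It can succeed only if $z^\star$ is one of these $n+2$ leaves. Thus $(n+2)/A^H\ge1/2$. \qed

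\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:two}]
Take $\rho$ uniform and $L=\lceil\sqrt{\ln d/\Lambda}\,\rceil$. Then $d^{2/L}\le e^{2\sqrt{\Lambda\ln d}}$ and $e^{\Lambda L}\le e^{\Lambda+\sqrt{\Lambda\ln d}}$, which gives the error bound. Also $2H\le e^\Lambda$ and $2\sqrt{\Lambda\ln d}\le\Lambda+\ln d$, so $(2H)^{2L}\le de^{3\Lambda}=\widetilde O(dH^3)$. This gives the bound on the number of episodes.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:regret}]
Run Algorithm \ref{alg:main} with $\zeta=\max\{\I',K^{-1/3}\}$, and play its output in any remaining episodes. Each learning episode costs at most $1$, and each later episode costs at most $\kappa_L\zeta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tight}]
Achievability follows from Theorem \ref{thm:main} with $L=\lceil2/\alpha\rceil$. For the converse, let $H=\lfloor1/(11\alpha)\rfloor\ge1$ and suppose that some $b<H$ is achievable. Take $A=d^c$ for a positive integer $c$, and $\zeta=8(H\ln A/d)^{1/(4H+6)}$. Since $1/(4H+6)\ge1/(10H)\ge1.1\alpha$, the promised error tends to $0$ as $d\to\infty$. For large $d$ we also have $1/d\le\zeta\le1$. The algorithm thus uses $O(d^{c'}A^b)$ episodes, where $c'$ does not depend on $c$. For $c>c'/(H-b)$, this contradicts Theorem \ref{thm:lower}.
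\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:unknown}]
Run Algorithm \ref{alg:main} with failure probability $\delta/2$ for each $\zeta\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}\cap(0,1]$. Its bound on the number of episodes holds whether or not $\zeta$ is a valid tolerance. Estimate the returns of all outputs to accuracy $\varepsilon$, with total failure probability $\delta/2$, and return the best. Let $\zeta_0=\max\{\I,\I_\rho,\varepsilon\}$, and note that $\kappa_L\ge2$. If $\zeta_0>1/2$, the claim is trivial. Otherwise some run has $\zeta\in[\zeta_0,2\zeta_0]$, and the final error is at most $2\kappa_L\zeta_0+2\varepsilon\le3\kappa_L\zeta_0$.
\end{proof}

\section{Assisting technical lemma}

\begin{lemma}\label{lem:conc}
Let $(\omega_i,\xi_i)_{i\le n}$ be independent and identically distributed, with $|\omega_i|\le2$. Suppose that, given a variable that determines $\omega_i$, the variable $\xi_i$ has mean zero and lies in an interval of length $3$. Then, with probability at least $1-3e^{-\iota}$,
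\[
\Big|\sum_i\omega_i\xi_i\Big|\le\tfrac14\sum_i\omega_i^2+\tfrac92\iota\qquad\text{and}\qquad\sum_i\omega_i^2\ge\tfrac12n\E\omega_1^2-4\iota.
\]
\end{lemma}

\begin{proof}
Hoeffding's lemma gives $\E\exp\big(\frac29(\pm\omega_i\xi_i-\omega_i^2/4)\big)\le1$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we also have $\E\exp(-\omega_i^2/4)\le\exp(-\E\omega_1^2/8)$. Multiply over $i$ and apply Markov's inequality to each of the three products.
\end{proof}

\end{document}
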